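# SHARP 1/n ASYMPTOTICS FOR SEQUENTIAL BAYESIAN LEARNING WITH RANDOM DECISIONS AMONG GAUSSIAN AND OTHER REGULAR HYPOTHESES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a line of Bayesian agents, each of which sees a private signal and all earlier decisions and then draws its own decision from its posterior. Wang and Djurić introduced this system and stated that, for two Gaussian hypotheses, the expected social belief tends to the truth. We determine the speed of this convergence. For finitely many distinct hypotheses with positive densities and conditionally i.i.d. signals, the expected error of the social belief and the error probability of agent $n$ are $O(1/n)$. We find the exact coefficient of $1/n$, possibly zero, for any two such hypotheses. We also find it for any finite number of hypotheses under a moment and positive definiteness condition, which holds for Gaussian families with common covariance and for Poisson families. In the original model, both errors are asymptotic to $2/((e^q-1-q)n)$, where $q$ is the signal-to-noise ratio. When the chi-square divergences from the true hypothesis are finite, the number of wrong decisions divided by $\log n$ converges almost surely to a positive limit.

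***Index Terms***— social learning, Bayesian learning, probability matching, rate of convergence, multiple hypotheses

## 1. INTRODUCTION

Agents who learn from the decisions of their predecessors may stop using their own information and herd on a wrong hypothesis [2, 3]. Utility-maximizing agents avoid this when their signals are unboundedly informative [4], but they can learn very slowly [5, 6, 7]. Random behavior offers a remedy. For binary signals, Peres, Rácz, Sly and Stuhl [8] let agents reveal their signals with prescribed time-dependent probabilities, and they find the optimal error rate, of order $1/n$, within that scheme. Arieli, Babichenko and Mueller-Frank [9] prove asymptotic learning for agents who sample from a posterior built on a non-Bayesian prior.

The closest work is that of Wang and Djurić [1], whose agents are Bayesian and sample their decisions from their posteriors. Theorem 1 of [1] asserts that the expected social belief converges to the truth for two Gaussian hypotheses. Its proof shows that the expectation is monotone and bounded, which does not by itself identify the limit, and we do not rely on it. The sequel [10] establishes asymptotic learning and the absence of cascades, and treats exponential families. We know of no earlier rate of convergence for this policy.

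Our contribution is to replace convergence by an asymptotic formula. For finitely many regular hypotheses, as defined in Section 2, we compute the coefficient of $1/n$ in the probability of confusing any one hypothesis with any other. It is given by strictly convex quadratic programs. With two hypotheses, regularity is not needed.

The proof shows that the rescaled odds of the wrong hypotheses behave like competing species in a Lotka–Volterra system with jumps. We adapt several known ideas: MacArthur's quadratic potential [11], Lyapunov methods for stochastic persistence [12], perturbation of jump times [13, 14], and extreme entrance laws [15]. For two hypotheses, the constant is related to the Bertoin–Yor entrance law of a self-similar Markov process [16].

Section 2 specifies the model, and Section 3 derives the belief recursion and its scaling limit. The theorems are proved in Section 4. Section 5 contains examples and a comparison with deterministic decisions, and Section 6 concludes.

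## 2. PROBLEM STATEMENT

The state of nature $\Theta\in\{0,\dots,M-1\}$, $M\ge2$, has prior probabilities $p_k>0$. Under $\mathcal H_k:\Theta=k$, the agents $A_1,A_2,\dots$ receive i.i.d. signals $y_1,y_2,\dots$ with density $f_k$ with respect to a $\sigma$-finite measure. Throughout, the densities are positive and define pairwise distinct laws. We write $\mathbb P_k,\mathbb E_k$ under $\mathcal H_k$, and $\mathbb P=\sum_kp_k\mathbb P_k$.

Let $\alpha_n$ be the decision of $A_n$, and let $\pi_n(k)=\mathbb P(\Theta=k\mid\alpha_{1:n})$ be the social belief. With $f_\pi=\sum_k\pi(k)f_k$, the policy is

$$\mathbb P(\alpha_{n+1}=j\mid\alpha_{1:n},y_{n+1})=\frac{\pi_n(j)f_j(y_{n+1})}{f_{\pi_n}(y_{n+1})}.\tag{1}$$

The model of [1] has $M=2$, equal priors, and signal laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(\theta,\sigma^2)$.

Fix $k$. For $i,j\ne k$, define

$$K_{ij}=\int\frac{f_if_j}{f_k},\qquad \Sigma_{ij}=K_{ij}-1,\qquad \Gamma_{ij}=K_{ij}-1-\log K_{ij}.$$

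We call $\mathcal H_k$ *square-integrable* if all $K_{ii}$ are finite. In that case $\Sigma$ is the covariance matrix of the likelihood ratios $f_i/f_k$ under $\mathcal H_k$, and $\Gamma$ has nonnegative entries and a positive diagonal. We call $\mathcal H_k$ *regular* if, in addition, $\Sigma$ and $\Gamma$ are positive definite.

Write $|\cdot|$ for the $\ell^1$ norm, and set

$$\mathcal V^{(k)}=\{v\ge0:\ \Gamma v\ge\mathbf 1,\ v\cdot(\Gamma v-\mathbf 1)=0\}.\tag{2}$$

If $\Gamma$ is positive definite, this set consists of the single point

$$v^{(k)}=\arg\min_{v\ge0}\big(\tfrac12v^\top\Gamma v-|v|\big).$$

We will express the learning rate through these vectors. Below, $c$ and $C$ are positive constants that depend only on the model and may change from line to line.

## 3. THE BELIEF RECURSION AND ITS SCALING LIMIT

Let $G_{ij}(\pi)=\int f_if_j/f_\pi$. Integrating (1) and applying Bayes' rule gives

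$$\mathbb P_i(\alpha_{n+1}=j\mid\alpha_{1:n})=\pi_n(j)G_{ij}(\pi_n),\qquad \pi_{n+1}(i)=\pi_n(i)G_{i\alpha_{n+1}}(\pi_n).\tag{3}$$

Under $\mathbb P$, decision $j$ has conditional probability $\pi_n(j)$, and $\pi_n$ is both a Markov chain and a martingale. Put $\epsilon(\pi)=1-\max_i\pi(i)$ and $\epsilon_n=\epsilon(\pi_n)$. Since $\epsilon$ is concave, $\epsilon_n$ is a $\mathbb P$-supermartingale. For $j\ne k$,

$$p_k\mathbb E_k\pi_n(j)=\mathbb E[\pi_n(k)\pi_n(j)],\qquad p_k\mathbb P_k(\alpha_{n+1}=j)=\mathbb E[\pi_n(k)\pi_n(j)G_{kj}(\pi_n)].\tag{4}$$

Both integrands are at most $\epsilon_n$, because $G_{kj}\le1/\max(\pi(k),\pi(j))$.

Now let $\mathcal H_k$ be true and square-integrable. With coordinates indexed by $i\ne k$, define

$$r_n(i)=\pi_n(i)/\pi_n(k),\qquad X_n=nr_n,\qquad W_n=-\log X_n,\qquad b_j=(\log K_{ij})_i.$$

As $\pi(k)\to1$, dominated convergence gives $G_{ij}\to K_{ij}$ and $G_{kj}\to1$. For the correct decision we use $\pi(k)G_{ik}=1-\sum_{j\ne k}\pi(j)G_{ij}$. Then (3) yields, uniformly as $|r_n|+1/n\to0$,

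$$W_{n+1}-W_n=\begin{cases}-b_j+o(1),&\alpha_{n+1}=j\ne k,\\ \Sigma r_n-\mathbf 1/n+o(|r_n|+1/n),&\alpha_{n+1}=k,\end{cases}\tag{5}$$

and decision $j\ne k$ has conditional probability $r_n(j)(1+o(1))$.

This leads to the following process $X(t)$ on $[0,\infty)^{M-1}$. Between jumps, $\dot x_i=x_i(1-(\Sigma x)_i)$. At rate $x_j$, each coordinate $x_i$ is multiplied by $K_{ij}$. In the coordinates $w=-\log x$, the generator is

$$\mathcal Lg=\nabla g\cdot(\Gamma x-\mathbf 1)+\sum_jx_j\big[g(w-b_j)-g(w)+\nabla g\cdot b_j\big].\tag{6}$$

A direct computation gives

$$\mathcal L\sqrt{x_i}=\tfrac12\sqrt{x_i}\Big(1-\sum_jx_j(\sqrt{K_{ij}}-1)^2\Big).\tag{7}$$

The flow is global, since $d|x|/dt=|x|-x^\top\Sigma x\le|x|$. The process does not explode, since $H=\sum_i\sqrt{x_i}$ satisfies $\mathcal LH\le H/2$ and the jump rates are bounded on bounded sets. Let $P_t$ be its semigroup.

**Lemma 1.** *The law $P_t(x,\cdot)$ is weakly continuous in $x$. Suppose the chain is started at time $N\to\infty$ from points $X_N\to x$, and $n/N\to e^t$ with $t>0$. Then the law of $X_n$ under $\mathbb P_k$ converges to $P_t(x,\cdot)$.*

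*Proof:* Fix a finite list $j_1,\dots,j_m$ of jump types. Between wrong decisions, (5) is an Euler scheme for the flow in logarithmic time, with local error $o(1/n)$ uniformly on bounded sets.

Consider the event that the wrong decisions are exactly $j_1,\dots,j_m$, made at times $n_1<\dots<n_m$. Its probability is $(\varphi+o(1))/(n_1\cdots n_m)$, uniformly in these times. Here $\varphi$ is the density of the same jump pattern for $X(\cdot)$, evaluated at the times $\log(n_l/N)$. The terminal states also converge uniformly.

Summing over the times gives convergent Riemann sums for each list. By nonexplosion, the limiting masses of all lists add up to one, and the convergence in law follows. The same decomposition proves continuity in $x$. $\square$

## 4. ANALYSIS

Our main result is the following.

**Theorem 1.** *Consider the system of Section 2.*

*(a) For every $k$ and $n\ge1$, both $1-\mathbb E_k\pi_n(k)$ and $\mathbb P_k(\alpha_n\ne k)$ are at most $C/n$. If all hypotheses are square-integrable, both are also at least $c/n$.*

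*(b) If all hypotheses are regular, then for $j\ne k$,*

$$\lim_{n\to\infty}n\,\mathbb E_k\pi_n(j)=\lim_{n\to\infty}n\,\mathbb P_k(\alpha_n=j)=v^{(k)}_j+\frac{p_j}{p_k}v^{(j)}_k.\tag{8}$$

*(c) If $M=2$, then (8) holds with no further assumption, with*

$$v^{(k)}=\frac1{\chi_k-\log(1+\chi_k)},\qquad\chi_k=\int\frac{f_{1-k}^2}{f_k}-1,$$

*where $v^{(k)}=0$ if $\chi_k=\infty$.*

The proof occupies Sections 4.1–4.4.

### 4.1. The order of the error

**Lemma 2.** *Start the belief chain at any strictly positive $\pi$, with $\pi$ as the prior. For $0<\delta\le1$,*

$$\mathbb E\sum_{n\ge0}1\{\delta/2<\epsilon_n\le\delta\}\le C\,\frac{\min(\epsilon(\pi),\delta)}{\delta^2},$$

*where $C$ does not depend on $\pi$ or $\delta$.*

*Proof:* Let $\psi(t)=\delta t/(\delta+t)$ and $\Phi(\pi)=\sum_i\psi(\pi(i))-\psi(1)$. Then $0\le\Phi\le M\min(\epsilon,\delta)$, and

$$\psi(s)+\psi'(s)(t-s)-\psi(t)=\frac{\delta^2(t-s)^2}{(\delta+s)^2(\delta+t)}.$$

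Each coordinate of the belief is a martingale. Keeping only coordinate $j$ and decision $j$, we see that the expected one-step decrease of $\Phi$ is at least

$$\frac{\delta^2\pi(j)^3(G_{jj}-1)^2}{(\delta+\pi(j))^2(\delta+\pi(j)G_{jj})}.\tag{9}$$

By Cauchy–Schwarz, $G_{jj}-1\ge\|f_j-f_\pi\|_1^2$. Let $\gamma=\min_{i\ne l}\|f_i-f_l\|_1$. Take $j$ to be the index of the second largest coordinate of $\pi$ if its density is at distance at least $\gamma/2$ from $f_\pi$. Otherwise take the index of the largest coordinate, for which $\gamma/2\le\|f_j-f_\pi\|_1\le2\epsilon$. In both cases,

$$\epsilon/M\le\pi(j)\le4\epsilon/\gamma,\qquad G_{jj}\ge1+\gamma^2/4.$$

Thus (9) is at least $c\delta^2$ when $\delta/2<\epsilon\le\delta$. Summing the decreases of $\Phi$ proves the lemma. $\square$

Fix $N$, let $\tau=\inf\{n\ge0:\epsilon_n\le1/N\}$, and let $\mathcal Gg(\pi)=\mathbb E\sum_{n<\tau}g(\pi_n)$ for the chain started at $\pi$. Summing Lemma 2 over dyadic $\delta>1/N$ gives

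$$\mathcal G\epsilon\le C\sum_\delta\sqrt{\epsilon/\delta}\le C\sqrt{N\epsilon},\qquad \mathcal G\sqrt\epsilon\le C\sum_\delta\delta^{-1/2}\le C\sqrt N.$$

The sequence $a_n=\mathbb E[\epsilon_n;\tau>n]$ is nonincreasing, and the Markov property gives $\sum_n(n+1)a_n=\mathcal G\mathcal G\epsilon\le CN$. Hence $a_N\le C/N$. Optional stopping gives $\mathbb E[\epsilon_N;\tau\le N]\le1/N$. Therefore

$$\mathbb E\epsilon_N\le C/N.\tag{10}$$

By (4), this proves the upper bounds in (a). Since the martingale $\pi_n$ converges, it also shows that

$$r_n\to0\quad\mathbb P_k\text{-almost surely}.\tag{11}$$

Applying Lemma 2 from time $N$ and using (10), we obtain, for every $\delta>0$,

$$\sum_{n\ge N}\mathbb E[\epsilon_n;\epsilon_n>\delta]\le\frac C{N\delta}.\tag{12}$$

For the lower bounds, suppose all hypotheses are square-integrable. Then $1/B\le G_{ij}\le B$ for some constant $B$, because $\min_l f_l/f_\pi$ is bounded below in the sense that $f_\pi\le\sum_lf_l$, while $f_\pi\ge f_l/M$ for an index $l$ maximizing $\pi$.

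After decision $j$, we have $\epsilon_{n+1}\ge\epsilon_n\min_iG_{ij}$. If $j$ maximizes $\pi_n$, then $G_{ij}\ge1-B\epsilon_n$, so $1/G_{ij}\le1+B^2\epsilon_n$. The other decisions have total probability $\epsilon_n$. It follows that

$$\mathbb E[1/\epsilon_{n+1}]\le\mathbb E[1/\epsilon_n]+B^2+B.$$

Hence $\mathbb E_k[1/\epsilon_n]\le Cn$, and Jensen's inequality gives $\mathbb E_k\epsilon_n\ge c/n$. Finally, $1-\pi_n(k)\ge\epsilon_n$ and $\mathbb P_k(\alpha_{n+1}\ne k\mid\alpha_{1:n})\ge\epsilon_n/B$. This completes (a).

### 4.2. Tightness of the rescaled odds

In Sections 4.2 and 4.3, $\mathcal H_k$ is regular. Put $v=v^{(k)}$, $u=\Gamma v-\mathbf 1\ge0$ and $I=\{i:v_i>0\}$. Then $I\ne\emptyset$ and $u_I=0$. Define

$$\mathcal X=\{x\ge0:x_i>0\text{ for }i\in I\},\qquad\rho=\sum_{i\in I}|w_i|+\sum_{i\notin I}\max(-w_i,0).$$

The sublevel sets of $\rho$ are compact in $\mathcal X$.

**Lemma 3.** *There are $\beta>0$ and a continuous function $V\ge\max(e^{c\rho},|x|^\beta)$ on $\mathcal X$ such that*

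$$\mathcal LV\le C-c(1+|x|)V.\tag{13}$$

*Under $\mathbb P_k$, the laws of $X_n$ are tight in $\mathcal X$, and every limit point $\mu$ satisfies $\mu(V)\le C$.*

*Proof:* First take $x>0$. Let $\mathcal C=\{z\ge0:z_I=0\}$ and

$$Q(w)=\tfrac12\min_{z\in\mathcal C}(w-z)^\top\Gamma^{-1}(w-z),$$

with minimizer $\bar w$. Since $\rho$ is the $\ell^1$ distance from $w$ to $\mathcal C$, the functions $\sqrt Q$ and $\rho$ are comparable. The gradient $\nabla Q=\Gamma^{-1}(w-\bar w)$ is Lipschitz. Also $\nabla Q\cdot u\le0$, because $\bar w+tu\in\mathcal C$ for $t\ge0$.

We have $\Gamma x-\mathbf 1=\Gamma(x-v)+u$, $\bar w\cdot x\ge0$ and $\bar w\cdot v=0$. So (6) gives

$$\mathcal LQ\le w\cdot(x-v)+C|x|=\sum_i\big[(w_i+C)e^{-w_i}-v_iw_i\big]\le C-c\rho.$$

For increasing concave $\phi$, we have $\mathcal L\phi(g)\le\phi'(g)\mathcal Lg$. Hence $F_1=\sqrt{1+Q}$ satisfies $\mathcal LF_1\le-c$ when $\rho$ is large. By (7) and $K_{ii}>1$, we have $\mathcal LH\le H/2-cH|x|$. Hence $F_2=\log(1+H)$ satisfies $\mathcal LF_2\le C-c|x|$.

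For a large constant $L$, the function $F=LF_1+F_2$ therefore satisfies $\mathcal LF\le-c(1+|x|)$ when $\rho$ is large. Its gradient in $w$ is bounded and Lipschitz. For small $\lambda>0$, the function $V=e^{\lambda F}$ obeys

$$\mathcal LV\le V(\lambda\mathcal LF+C\lambda^2|x|).$$

This gives (13), since $V$ and $\mathcal LV$ are bounded where $\rho$ is bounded. The lower bounds on $V$ follow from $F\ge c\rho$ and $F\ge\log H$.

To include zero coordinates, note that $Q$ is the minimum of $\frac12y^\top\Gamma^{-1}y$ subject to $y_I=w_I$ and $y\le w$. The minimizer has norm at most $C\rho$. Thus, on $\{\rho\le R\}$, the function $Q$ does not depend on a coordinate $w_i$, $i\notin I$, once $w_i>CR$. So $V$ and (13) extend continuously to $\mathcal X$.

For the chain, (5) and the bounds on $\nabla F$ give

$$n\,\mathbb E_k[V(X_{n+1})-V(X_n)\mid X_n]=\mathcal LV(X_n)+o(1)(1+|X_n|)V(X_n).$$

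By (13), this is at most $C-cV(X_n)$ when $n$ is large and $|r_n|\le\eta$, for a fixed small $\eta$. Let $\tau_N=\inf\{n\ge N:|r_n|>\eta\}$ with $N$ large. The numbers $a_n=\mathbb E_k[V(X_n);\tau_N>n]$, $n\geq N$, are finite and satisfy

$$a_{n+1}\le(1-c/n)a_n+C/n.$$

Thus $\limsup_na_n\le C/c$, independently of $N$. By (11), $\mathbb P_k(\tau_N<\infty)\to0$ as $N\to\infty$. The remaining claims follow. $\square$

### 4.3. Stationarity of the limits

We must rule out oscillations on the scale $\log n$. Let $\mathcal K$ be the set of families $(\mu_s)_{s\in\mathbb R}$ of probability measures on $\mathcal X$ such that $\mu_sP_t=\mu_{s+t}$ for $t\geq0$ and $\sup_s\mu_s(V)<\infty$.

**Lemma 4.** *Every family in $\mathcal K$ is constant in $s$ and has mean $v$.*

*Proof:* Dynkin's formula, localization and (13) give $P_tV\le e^{-ct}V+C$ and $c\int_0^TP_t(|x|V)\,dt\le V+CT$. Consequently, uniformly over $\mathcal K$,

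$$\mu_s(V)\le C,\qquad\int_s^{s+T}\mu_t(|x|^{1+\beta})\,dt\le C(1+T).\tag{14}$$

By (14) and Lemma 1, $\mathcal K$ is convex and compact in the product of the weak topologies. By (14), the constant families with mean $v$ form a closed convex subset. By the Krein–Milman theorem, it suffices to treat an extreme point $\mu$ of $\mathcal K$.

The faces $\mathcal X_J=\{x\ge0:x_i>0\iff i\in J\}$, $J\supseteq I$, are invariant and partition $\mathcal X$. So $\mu$ is carried by a single face. We restrict all vectors and matrices to its index set $J$.

**Step 1: $J=I$.** Suppose that $J'=J\setminus I$ is nonempty. Let $z$ minimize $\frac12z^\top\Gamma z-\sum_{i\in J'}z_i$ subject to $z_{J'}\ge0$. Then $(\Gamma z)_I=0$ and $(\Gamma z)_{J'}\ge\mathbf 1$. Since $z^\top\Gamma z>0$, some $z_i$ with $i\in J'$ is positive. Also $z\cdot\mathbf 1=\Gamma z\cdot v-z\cdot u\le0$. Hence $Y=z\cdot w$ satisfies

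$$Y\ge-C\rho,\qquad\mathcal LY\ge|x_{J'}|.\tag{15}$$

First suppose that $z\cdot b_j\ne0$ for some $j\in I$. Start the process at time $-T$ with law $\mu_{-T}$. Let $Z_T$ be the compensated sum of the jumps of $Y$ over $[-T,0]$. By (15),

$$Z_T\le Y(0)+C\rho(-T).$$

The right side is tight as $T\to\infty$, so $Z_T^+/\sqrt T\to0$ in probability.

The predictable quadratic variation is $\langle Z\rangle_T=\int_{-T}^0\sum_j(z\cdot b_j)^2X_j(t)\,dt$. Tightness in $\mathcal X$ gives $\mathbb EZ_T^2\ge cT$. For a martingale with bounded jumps and $p\ge2$, the Burkholder–Rosenthal inequality gives $\mathbb E|Z_T|^p\le C(\mathbb E\langle Z\rangle_T^{p/2}+1)$. With $p=2+2\beta$, Jensen's inequality and (14) show that $Z_T/\sqrt T$ is bounded in $L^p$ for $T\geq1$. A subsequential limit is then nonpositive, with mean zero and positive variance. This is impossible.

Now suppose that $z\cdot b_j=0$ for every $j\in I$. Let $U=e^{-\eta Y}=\prod_{i\in J}x_i^{\eta z_i}$. This function is continuous on $\mathcal X$ and vanishes where $x_{J'}=0$. For small $\eta>0$, (6) and (15) give

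$$U^2\le V,\qquad\mathcal LU\le-\tfrac\eta2|x_{J'}|U.$$

Therefore

$$\mu_0(U)+\frac\eta2\int_{-T}^0\mu_s(|x_{J'}|U)\,ds\le\mu_{-T}(U)\le C.$$

Choose $s_m\to-\infty$ such that $\mu_{s_m}(|x_{J'}|U)\to0$ and $\mu_{s_m}$ converges weakly. Under the limit law, $U=0$ almost surely. Uniform integrability gives $\mu_{s_m}(U)\to0$, which contradicts $\mu_{s_m}(U)\ge\mu_0(U)>0$. Hence $J=I$.

**Step 2: a local lower bound.** We claim that each $x^0\in\mathcal X_I$ has a neighborhood $O$ in $\mathcal X_I$, an open interval $\Lambda$ of positive times, and a nonzero measure $\nu$ such that

$$P_t(x,\cdot)\ge\nu\qquad(x\in O,\ t\in\Lambda).\tag{16}$$

Let $d=|I|$. Since $\Sigma_{II}$ is nonsingular, the rows of $(\log K_{ij})_{i,j\in I}$ are distinct and nonzero. We can therefore choose positive integers $m_j$ such that the numbers $a_i=\prod_{j\in I}K_{ij}^{m_j}$ are distinct and different from $1$.

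Fix a block of jumps containing $m_j$ jumps of each type $j$, and consider paths from $x^0$ consisting of $d$ such blocks. Map the holding times, including the one after the last jump, to the pair (terminal value of $w$, total time). This map is smooth near zero. At zero, its derivative with respect to the holding time that follows $l$ blocks is

$$\big(\Sigma_{II}(x^0_ia_i^l)_{i\in I}-\mathbf 1,\ 1\big),\qquad l=0,\dots,d.$$

These vectors are the images, under an invertible linear map, of the Vandermonde vectors $((a_i^l)_{i\in I},1)$. So the map has rank $d+1$ at zero, and also at a nearby point where all holding times are positive.

At that point, with the total time held fixed, the terminal value has rank $d$ as a function of the jump times. The jump times have a continuous positive density. Apply the inverse function theorem to $d$ of them, with the other jump times, the starting point and the total time as parameters. The change of variables gives (16), with $\nu$ a multiple of Lebesgue measure on a small ball.

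**Step 3: invariance under time shifts.** Choose $s_m\to-\infty$ such that $\mu_{s_m}$ converges weakly. The limit is carried by $\mathcal X_I$, which is closed in $\mathcal X$. Take $x^0$ in its support, so that $\liminf_m\mu_{s_m}(O)>0$.

Fix $t_0\in\Lambda$ and $h>0$ with $t_0+h\in\Lambda$. Let $\zeta_s=\mu_s\wedge\mu_{s+h}$. Since $\zeta_sP_t\le\zeta_{s+t}$, the mass of $\zeta_s$ is nondecreasing in $s$. By (16), $\zeta_{s_m+t_0}\ge\mu_{s_m}(O)\nu$. So the mass tends to some $a>0$ as $s\to-\infty$.

As $t\to\infty$, the measures $\zeta_{s-t}P_t$ decrease to a measure $\omega_s$ of mass $a$, with

$$\omega_sP_t=\omega_{s+t},\qquad\omega_s\le\mu_s\wedge\mu_{s+h}.$$

If $a<1$, both $\omega/a$ and $(\mu-\omega)/(1-a)$ lie in $\mathcal K$, and extremality gives $\omega_s=a\mu_s$. This is also true if $a=1$. The shifted family is extreme too, so $\omega_s=a\mu_{s+h}$. Thus $\mu_s=\mu_{s+h}$ for all $s$ and all small $h$, and $\mu$ is constant.

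Finally, $|x|$ and $|w_I|$ are integrable by (14). Stationarity and $\mathcal Lw_i=(\Gamma x)_i-1$ show that the mean $\bar x$ solves $\Gamma_{II}\bar x_I=\mathbf 1$. Hence $\bar x=v$. $\square$

### 4.4. Proof of Theorem 1(b) and (c)

We first establish the following property for each $k$.

**(P)** Every sequence of integers $N\to\infty$ has a subsequence and a law $\mu^{(k)}$ with mean $v^{(k)}$ such that, under $\mathbb P_k$, $X_{\lfloor Ne^s\rfloor}$ converges in law to $\mu^{(k)}$ for every real $s$.

If $\mathcal H_k$ is regular, Lemma 3 and a diagonal argument give convergence for $s=-1,-2,\dots$. Lemma 1 extends it to all $s$ and shows that the limits form a family in $\mathcal K$. Lemma 4 gives (P).

If $M=2$ and $\chi_k<\infty$, then $\mathcal H_k$ is regular, with the stated $v^{(k)}$. Suppose instead that $\chi_k=\infty$, and put $j=1-k$. Keeping only decision $j$ in the Hellinger distance between the two decision laws gives

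$$\mathbb E_k[\sqrt{r_{n+1}}\mid r_n]\le\sqrt{r_n}\Big(1-\tfrac12\pi_n(j)\big(\sqrt{G_{jj}}-\sqrt{G_{kj}}\big)^2\Big).$$

As $r_n\to0$, we have $G_{kj}\to1$, and $G_{jj}\to\infty$ by Fatou's lemma. So for each $L$ there is $\eta$ such that the right side is at most $\sqrt{r_n}-Lr_n^{3/2}$ when $r_n\le\eta$.

With $\tau_N$ as in Lemma 3, let $a_n=\mathbb E_k[\sqrt{r_n};\tau_N>n]$. Jensen's inequality gives $a_{n+1}\le a_n-La_n^3$, so $\limsup_n na_n^2\le1/(2L)$. For $\delta>0$, it follows that

$$\limsup_n\mathbb P_k(X_n>\delta)\le\mathbb P_k(\tau_N<\infty)+(2L\delta)^{-1/2}.$$

Letting $N\to\infty$ and then $L\to\infty$ proves (P), with $\mu^{(k)}$ the point mass at zero.

Now take any sequence $N\to\infty$ and a subsequence along which (P) holds for all $k$. By (11), under $\mathbb P$ the variable $n\epsilon_n$ at $n=\lfloor Ne^s\rfloor$ converges in law to a variable $\xi$. Its law does not depend on $s$, and its mean is $\kappa=\sum_kp_k|v^{(k)}|$. For $a<b$ and $R>0$, bounded convergence gives

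$$\sum_{Ne^a\le n<Ne^b}\frac1n\,\mathbb E\min(n\epsilon_n,R)\to(b-a)\,\mathbb E\min(\xi,R).$$

By (12), removing the truncation changes the sum by at most $Ce^{b-a}/R$. Hence

$$\sum_{Ne^a\le n<Ne^b}\mathbb E\epsilon_n\to(b-a)\kappa.$$

Since $\mathbb E\epsilon_n$ is nonincreasing, the choices $(a,b)=(0,h)$ and $(-h,0)$ give

$$\frac{h\kappa}{e^h-1}\le\liminf N\mathbb E\epsilon_N\le\limsup N\mathbb E\epsilon_N\le\frac{h\kappa}{1-e^{-h}}.$$

Letting $h\to0$, we get $N\mathbb E\epsilon_N\to\mathbb E\xi$. Together with convergence in law, this makes $N\epsilon_N$ uniformly integrable along the subsequence.

Multiply either integrand in (4), at time $N$, by $N$. The result is at most $N\epsilon_N$, so it is uniformly integrable. Its limit in law depends on the true hypothesis:

- Under $\mathbb P_k$, it is coordinate $j$ of a vector with law $\mu^{(k)}$.
- Under $\mathbb P_j$, it is coordinate $k$ of a vector with law $\mu^{(j)}$.
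- Under any other $\mathbb P_l$, it is zero.

Here we used that $G_{kj}\to1$ in the first two cases, and that $G_{kj}$ has a finite limit in the third. Thus $N$ times either expectation in (4) tends to $p_kv_j^{(k)}+p_jv_k^{(j)}$. The limit does not depend on the subsequence, and (8) follows. $\square$

### 4.5. Almost sure behavior

Theorem 1 concerns averages. The next result describes individual realizations under a weaker assumption. Let $D_n(j)$, $j\ne k$, be the number of the first $n$ agents who decide $j$.

**Theorem 2.** *Let $\mathcal H_k$ be square-integrable. Then, $\mathbb P_k$-almost surely, the distance from $D_n/\log n$ to $\mathcal V^{(k)}$ tends to zero, and $|D_n|/\log n$ converges to a possibly random element of the finite set $\{|v|:v\in\mathcal V^{(k)}\}\subset(0,\infty)$. If $\Gamma$ is positive definite, then almost surely*

$$D_n/\log n\to v^{(k)},\qquad\pi_n(j)=n^{-(\Gamma v^{(k)})_j+o(1)}\quad(j\ne k).$$

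*Proof:* Two elements $v,v'$ of $\mathcal V^{(k)}$ with the same support satisfy $|v|=v^\top\Gamma v'=|v'|$. So the set $\mathcal T$ of their norms is finite. It does not contain zero, by (2).

Put $S_n=\sum_{m=1}^{n-1}r_m$, $t_n=\sum_{m=1}^{n-1}1/m$ and $\ell_n=|S_n|+t_n$. By (11) and Lévy's conditional Borel–Cantelli lemma, $D_n=S_n+o(\ell_n)$ almost surely. Summing (5) gives

$$W_n=\Gamma S_n-t_n\mathbf 1+o(\ell_n),\qquad-\log r_n=\Gamma S_n+o(\ell_n).\tag{17}$$

The entries of $\Gamma$ are nonnegative, so $r_m(i)\ge r_n(i)e^{-o(\ell_n)}$ uniformly in $m\le n$. Summing over $m<n$ gives $\ell_n\ge(n-1)r_n(i)e^{-o(\ell_n)}$. Hence

$$W_n(i)\ge-o(\ell_n).\tag{18}$$

Since $we^{-w}\le1$, we also have $W_n\cdot r_n\le M/n$. Together these bounds give $W_n\cdot r_n=o(\ell_n)(\ell_{n+1}-\ell_n)$.

By (17), the increment of $2t_n|S_n|-S_n^\top\Gamma S_n$ is therefore $2|S_n|/n+o(\ell_n)(\ell_{n+1}-\ell_n)$. Summing,

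$$2t_n|S_n|-S_n^\top\Gamma S_n=2\sum_{m<n}|S_m|/m+o(\ell_n^2).\tag{19}$$

Since $S^\top\Gamma S\ge c|S|^2$ for $S\ge0$, this implies $|S_n|=O(t_n)$.

For $t\in[t_n,t_{n+1})$, $t>0$, define $y(t)=S_n/t$ and $g(t)=2t^{-2}\int_0^ts|y(s)|\,ds$. Both are bounded for large $t$. Equations (17)–(19) give

$$\Gamma y\ge\mathbf 1-o(1),\qquad g=2|y|-y^\top\Gamma y+o(1),\qquad\tfrac t2g'=|y|-g=y\cdot(\Gamma y-\mathbf 1)+o(1).\tag{20}$$

Consider a compact interval disjoint from $\mathcal T$. For large $t$, the quantity $tg'$ is bounded below by a positive constant whenever $g$ lies in this interval. Otherwise, (20) would produce a limit point $v\in\mathcal V^{(k)}$ of $y$ with $|v|$ in the interval. So eventually $g$ cannot cross the interval downward. Nor can it remain there, since $\int^\infty dt/t=\infty$. Hence $g$ converges to some $g_\infty\in\mathcal T$.

The function $t|y(t)|$ is nondecreasing, and its integral is asymptotic to $g_\infty t^2/2$. Therefore $|y(t)|\to g_\infty$. By (20), every limit point of $y$ lies in $\mathcal V^{(k)}$. The claims follow from $D_n=S_n+o(\log n)$ and (17). $\square$

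When all hypotheses are regular, the two theorems give a corollary. The expected number of wrong decisions under $\mathbb P$ is asymptotic to $2\kappa\log n$, where $\kappa=\sum_kp_k|v^{(k)}|$. This is twice the prior average of the almost sure count. In particular, wrong decisions occur infinitely often, so the convergence of decisions in probability cannot be strengthened to almost sure convergence.

## 5. EXAMPLES AND COMPARISON

**Gaussian and Poisson families are regular.** For laws $\mathcal N(\theta_i,R)$ with distinct means in any finite dimension and $R$ positive definite,

$$K_{ij}=e^{a_i\cdot a_j},\qquad a_i=R^{-1/2}(\theta_i-\theta_k).$$

For Poisson laws with distinct positive means $\lambda_i$, the same formula holds with $a_i=(\lambda_i-\lambda_k)/\sqrt{\lambda_k}$. In both cases the $a_i$ are distinct and nonzero, and

$$z^\top\Gamma z=\sum_{m\ge2}\frac1{m!}\Big\|\sum_iz_ia_i^{\otimes m}\Big\|_2^2.$$

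If this vanishes, then $\sum_iz_i\phi(a_i)=0$ for every polynomial $\phi$ without constant or linear terms. Taking $\phi(a)=\|a\|_2^2\prod_{l\ne i}\|a-a_l\|_2^2$ gives $z_i=0$. So $\Gamma$ is positive definite, and so is $\Sigma=\Gamma+(a_i\cdot a_j)_{ij}$.

**The model of [1].** With $q=\theta^2/\sigma^2$, we have $\chi_0=\chi_1=e^q-1$. Theorem 1 gives

$$1-\mathbb E_1\pi_n(1)\ \sim\ \mathbb E_0\pi_n(1)\ \sim\ \mathbb P(\alpha_n\ne\Theta)\ \sim\ \frac{2}{(e^q-1-q)\,n}.$$

By Theorem 2, the number of wrong decisions is almost surely asymptotic to $(\log n)/(e^q-1-q)$.

**Equally spaced means.** Take the laws $\mathcal N(i\theta,\sigma^2)$, $0\le i<M$, with equal priors. Substitution in (2) shows that $v^{(k)}$ is supported on the neighbors of $k$. For an interior $k$, each of its two nonzero entries is $1/(2\cosh q-2)$. For an endpoint, its one nonzero entry is $1/(e^q-1-q)$. Therefore

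$$\lim_{n\to\infty}n\,\mathbb P(\alpha_n\ne\Theta)=\frac2M\left(\frac2{e^q-1-q}+\frac{M-2}{\cosh q-1}\right).$$

For an interior true index $k$, the belief in $j\neq k$ almost surely decays with polynomial exponent $(\cosh((j-k)q)-1)/(\cosh q-1)$.

**Deterministic decisions.** Suppose that the agents in the model of [1] instead choose the more probable hypothesis. By [5, Theorem 4], the social log-likelihood ratio in favor of the truth is then almost surely asymptotic to a positive constant times $\sqrt{\log n}$. Hence $\mathbb E\epsilon_n\ge e^{-C\sqrt{\log n}}$ for large $n$. This is a lower bound on both the expected belief error and the error probability. Thus, at every positive signal-to-noise ratio, random decisions eventually do better by a factor $n^{1-o(1)}$. This proves the eventual advantage observed by simulation in [1].

## 6. CONCLUSION

For finitely many distinct hypotheses with positive densities, we proved that Bayesian agents who sample from their posteriors have error $O(1/n)$. We identified the coefficient of $1/n$ for two hypotheses and for every finite regular family, including Gaussian families with common covariance. Under square-integrability, we also obtained the almost sure logarithmic growth of the number of wrong decisions. Two questions remain open here: whether the limit in (8) exists for three or more hypotheses that are not all regular, and the exact order of the error for two hypotheses when both chi-square divergences are infinite.
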